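# Where Does the Self-Attention Hessian Come From? A Short Proof from One Taylor Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ormaniec, Dangel and Singh (2025) computed the loss Hessian of a self-attention layer and expressed it through the moments of the attention distributions. Their proof differentiates Kronecker-structured Jacobians block by block, then recovers the moments from the second derivative of the softmax. We prove the same formulas without either computation. **(a)** We identify the two data matrices in these formulas as the first and second derivative of one map of the merged query-key matrix. **(b)** We read all Hessian blocks off one Taylor expansion of the layer, for any twice continuously differentiable attention activation. **(c)** For the softmax, we obtain the moments by centering the tokens, after which the normalizing denominator has no effect up to second order. The argument uses only Taylor's theorem and basic Kronecker algebra.

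## 1 Introduction and Related Work

Self-attention (Vaswani et al., 2017) has three weight matrices, and the loss curves very differently along each of them. Ormaniec et al. (2025) made this precise in two theorems, which give the outer-product and the functional part of the Hessian in closed form. They also showed that the data terms in these formulas are built from the first three attention moments. Later work uses their results to study full Transformer blocks (Petrov et al., 2025) and the selection of attention heads for fine-tuning (Shi et al., 2026).

**Aim.** We give a short, self-contained proof of both theorems and of the moment formulas. It keeps the original matrix layout and adds no assumptions. Table 1 lists the steps it removes.

| Step | Ormaniec et al. (2025), Appendices A–C | This paper |
|---|---|---|
| Jacobians | Cited from Noci et al. (2022) | Linear term of one expansion |
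| Second derivatives | Three separate computations, with rules for differentiating Kronecker products and transposes | Quadratic term of the same expansion |
| Matrix layout | Two lemmas on commutation matrices | The one-line identity (7) |
| Moments | The $L^4\times L^2$ softmax second derivative, contracted with the data and regrouped | The series of $e^s$ for a centered $s$ |

*Table 1: The two proofs compared.*

**Prior work on attention derivatives.** ***(a) Merged weights:*** Deora et al. (2024, Lemma 1) compute first and second derivatives of attention with a single query-key matrix and a linear readout, in terms of explicit softmax Jacobians. ***(b) Separate queries and keys:*** Petrov et al. (2025) build on the formulas of Ormaniec et al. and use the same calculus. Sun et al. (2026) work with directional derivatives of the softmax, keeping the value matrix fixed. Bolshim and Kugaevskikh (2026, Proposition 102) split the mixed derivative in the query and key activations into a softmax-Hessian term and a bilinear-score term. To our knowledge, none of these works reproves the complete block formulas.

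**Ideas we build on.** The closest precedent is in Ormaniec et al. (2025, Section 4.2 and Appendix D). After proving their theorems, they observe that the same data matrices govern single-matrix attention and that the query-key blocks have a nested structure. We establish this structure first and deduce the theorems from it.

Reading a Hessian off a second-order expansion is a standard method (Magnus and Neudecker, 2019). The link between derivatives and cumulants in exponential families is classical (Wainwright and Jordan, 2008), and Le et al. (2026) use it for the mean and covariance of attention. A centered quotient like the one in our Appendix C also appears in work on mean-field attention (arXiv:2612.11871, Section 6.1).

**Goals and contributions.** The formulas are due to Ormaniec et al. Our contribution is the shorter route to them.

**(i)** We derive both theorems from one expansion, including the key blocks that the original statements leave implicit (Theorems 3.1 and 3.2).

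**(ii)** We prove the moment formulas without computing any derivative of the softmax (Proposition 3.4).

**(iii)** We trace the terms of the expansion to the design choices in the layer (Section 4).

## 2 Setup and Background

**Single self-attention layer.** Write $d=d_V$ and $k=d_K$. The input $X\in\mathbb R^{L\times d}$ has rows $x_i^\top$, and the weights are $W_Q,W_K\in\mathbb R^{d\times k}$ and $W_V\in\mathbb R^{d\times d}$. The layer computes

$$
F=AXW_V,\qquad A=a(T),\qquad T=XWX^\top,\qquad W:=W_QW_K^\top/\sqrt k .
$$

The activation $a:\mathbb R^{L\times L}\to\mathbb R^{L\times L}$ may be any $C^2$ map. In classical self-attention it is the row-wise softmax. Given labels $Y$, the residual is $R:=F-Y$ and the loss is $\|R\|_{\mathrm F}^2/(Ld)$. We set $c:=2/(Ld)$ and write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

**Hessian blocks and Gauss-Newton decomposition.** The operator $\operatorname{vec}$ stacks the rows of a matrix into a column. Let $\theta$ concatenate the three vectorized weight matrices, and let $J=\partial\operatorname{vec}F/\partial\theta$. The loss Hessian is $H_{\mathrm o}+H_{\mathrm f}$, where

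$$
H_{\mathrm o}=c\,J^\top J,\qquad H_{\mathrm f}=c\sum_{i,p}R_{ip}\,\nabla_\theta^2F_{ip} \tag{1}
$$

are the outer-product and the functional Hessian. We write $H_\bullet(W_\alpha,W_\beta)$ for their blocks. Both matrices are symmetric, so one block for each unordered pair of weights determines them.

**Matrix calculus.** We use the layout of Ormaniec et al. Matrices are vectorized before differentiation. For $f:\mathbb R^n\to\mathbb R^m$, the first derivative $f'\in\mathbb R^{m\times n}$ is the Jacobian. The second derivative $f''\in\mathbb R^{mn\times n}$ stacks the Hessians $\nabla^2f_1,\dots,\nabla^2f_m$ vertically. The commutation matrix $K_{k,d}$ sends $\operatorname{vec}B$ to $\operatorname{vec}(B^\top)$ for $B\in\mathbb R^{d\times k}$.

## 3 Exact Structure of the Self-Attention Hessian

We state one theorem for each matrix in (1), and prove both in Appendix B. To treat queries and keys together, put

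$$
P_Q:=\frac{1}{\sqrt k}\,(I_d\otimes W_K),\qquad P_K:=\frac1{\sqrt k}\,(W_Q\otimes I_d)K_{k,d}.
$$

Substituting these matrices and $c=2/(Ld)$ below gives exactly the formulas in the two theorems of Ormaniec et al. (2025, Section 3).

**Theorem 3.1. Outer-product Hessian $H_{\mathrm o}$.** *For $\alpha,\beta\in\{Q,K\}$,*

$$
\begin{aligned}
H_{\mathrm o}(W_V,W_V)&=c\,M_1^\top M_1\otimes I_d,\\
H_{\mathrm o}(W_V,W_\beta)&=c\,(M_1^\top\otimes W_V^\top)Z_1P_\beta,\\
H_{\mathrm o}(W_\alpha,W_\beta)&=c\,P_\alpha^\top Z_1^\top(I_L\otimes W_VW_V^\top)Z_1P_\beta,
\end{aligned}
$$

*where $M_1:=AX$ and $Z_1:=(I_L\otimes X^\top)(\partial A/\partial T)(X\otimes X)$.*

**Theorem 3.2. Functional Hessian $H_{\mathrm f}$.** *The block $H_{\mathrm f}(W_V,W_V)$ vanishes. For $\alpha\in\{Q,K\}$,*

$$
\begin{aligned}
H_{\mathrm f}(W_V,W_\alpha)&=c\,R_{d^2}(I_L\otimes S)Z_1P_\alpha,\\
H_{\mathrm f}(W_\alpha,W_\alpha)&=c\,R_{dk}(I_L\otimes W_V^\top\otimes P_\alpha^\top)Z_2P_\alpha,\\
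H_{\mathrm f}(W_Q,W_K)&=c\,R_{dk}(I_L\otimes W_V^\top\otimes P_Q^\top)Z_2P_K\\
&\quad+\frac c{\sqrt k}\Big[R_d(I_L\otimes W_V^\top\otimes I_d)(Z_1\otimes I_d)S\Big]\otimes I_k,
\end{aligned}
$$

*where $R_n:=(\operatorname{vec}R)^\top\otimes I_n$, $\;S:=(I_d\otimes K_{d,d})(\operatorname{vec}I_d\otimes I_d)$, and*

$$
Z_2:=(I_L\otimes X^\top\otimes X^\top\otimes X^\top)(\partial^2A/\partial T^2)(X\otimes X).
$$

The idea of the proof is that $F=M(W)W_V$ with $M(W)=a(XWX^\top)X$, and that $Z_1,Z_2$ are the first two derivatives of $M$. Outside $M$, the layer contains only two matrix products, which we multiply out.

### 3.1 Centering Reveals the Attention Moments

Now let $a$ be the row-wise softmax, so that each row of $A$ is a probability vector.

**Definition 3.3. Attention moments** (Ormaniec et al., 2025). Let $m_i=\sum_jA_{ij}x_j$, so that $m_i^\top$ is row $i$ of $M_1$. Let $\xi_i$ be the random vector $x_j-m_i$, where $j$ is drawn with probability $A_{ij}$. The matrices $M_2$ and $M_3$ are the vertical stacks of

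$$
M_{2,i}:=\mathbb E[\xi_i\xi_i^\top],\qquad M_{3,i}:=\mathbb E[\xi_i\otimes\xi_i\xi_i^\top],\qquad 1\le i\le L .
$$

The Khatri-Rao products $X*M_2$ and $X*X^\top*M_3$ denote the vertical stacks of $x_i^\top\otimes M_{2,i}$ and $x_ix_i^\top\otimes M_{3,i}$, respectively.

**Proposition 3.4. Data terms as moments.** *For the row-wise softmax,*

$$
Z_1=X*M_2,\qquad Z_2=(I_L\otimes K_{d,d}\otimes I_d)(X*X^\top*M_3).
$$

Each row of $M$ is a weighted mean of the tokens, and changing $W$ multiplies the weights by exponentials. Appendix C expands this mean directly.

> **Takeaway.** The arrangement of the Hessian blocks comes from the products $W_QW_K^\top$ and $M(W)W_V$. The form of the softmax is needed only to identify $Z_1$ and $Z_2$ with moments.

## 4 Impact of Transformer Design Components on the Expansion

The functional Hessian comes from the three quadratic terms in expansion (5) of Appendix B. The first arises from multiplication by $W_V$ and gives the mixed value blocks. The other two each belong to one design choice, and removing them recovers the control models of Ormaniec et al. (2025, Section 4).

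**Softmax activation.** The second term is the curvature of $M$. For $a=\mathrm{id}$, the map $M(W)=XWX^\top X$ is linear. Then $Z_1=X\otimes X^\top X$ and $Z_2=0$, so the diagonal blocks of $H_{\mathrm f}$ vanish.

**Query-key parameterization.** The third term arises from the product of the query and key increments. It gives the second summand of $H_{\mathrm f}(W_Q,W_K)$, and it is absent when $W$ itself is the parameter.

**Masking.** A softmax with a fixed mask that leaves every row nonempty is smooth, so both theorems apply to it. The proof of Proposition 3.4 also applies unchanged, with probability zero on the masked tokens.

## 5 Conclusion

**Summary.** Once $Z_1$ and $Z_2$ are recognized as derivatives of one map, a single expansion gives every block of the self-attention Hessian. Expanding a centered weighted mean then gives the attention moments.

**Discussion.** The quadratic form (6) describes the whole functional Hessian in one line. The matrices $R_n$ and $S$ play no part in deriving it and serve only to write it in the published layout.

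**Limitations.** Like the original theorems, our statements concern one layer, with the input held fixed.

## Reproducibility Statement

Appendix A lists the standard facts we use, and Appendices B and C contain the complete proofs. No result of Ormaniec et al. (2025) or Noci et al. (2022) is assumed.

## A Known Definitions and Properties

**Kronecker products.** For matrices of compatible sizes and row-wise vectorization,

$$
\operatorname{vec}(BUC)=(B\otimes C^\top)\operatorname{vec}U,\qquad (B\otimes C)(D\otimes E)=BD\otimes CE. \tag{2}
$$

For $y,z\in\mathbb R^d$ we have $\operatorname{vec}(yz^\top)=y\otimes z$, and hence $K_{d,d}(y\otimes z)=z\otimes y$.

**Linear changes of variables.** If $h(w)=Bf(Cw)$ with constant matrices $B$ and $C$, then

$$
h'=Bf'C,\qquad h''=(B\otimes C^\top)f''C. \tag{3}
$$

The second identity is the stack of the equations $\nabla^2h_p=\sum_qB_{pq}\,C^\top(\nabla^2f_q)C$.

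## B Jacobian and Hessian Expressions

**The data matrices are derivatives.** Let $M(W):=a(XWX^\top)X$, so that $F=M(W)W_V$. By (2), the vectorized map $M$ applies $X\otimes X$, then $a$, then $I_L\otimes X^\top$. So (3) gives

$$
\partial M/\partial W=Z_1,\qquad \partial^2M/\partial W^2=Z_2. \tag{4}
$$

We write $M'[U]$ and $M''[U,U]$ for the first and second derivatives of $M$ in the direction $U$. Both are $L\times d$ matrices.

**The expansion.** Replace each weight matrix $W_\alpha$ by $W_\alpha+t\Delta_\alpha$. Let $\delta_\alpha=\operatorname{vec}\Delta_\alpha$, and let $\delta$ concatenate these three vectors. Then $W$ becomes $W+tU+t^2N$, where

$$
U=(\Delta_QW_K^\top+W_Q\Delta_K^\top)/\sqrt k,\qquad N=\Delta_Q\Delta_K^\top/\sqrt k .
$$

By (2), $u:=\operatorname{vec}U=P_Q\delta_Q+P_K\delta_K$. By Taylor's theorem, the new output $M(W+tU+t^2N)(W_V+t\Delta_V)$ equals

$$
F+t\underbrace{\big(M_1\Delta_V+M'[U]W_V\big)}_{F_1}
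+t^2\underbrace{\big(M'[U]\Delta_V+\tfrac12M''[U,U]W_V+M'[N]W_V\big)}_{F_2}+o(t^2). \tag{5}
$$

**Proof of Theorem 3.1.** By (2) and (4),

$$
J\delta=\operatorname{vec}F_1=(M_1\otimes I_d)\,\delta_V+(I_L\otimes W_V^\top)Z_1(P_Q\delta_Q+P_K\delta_K).
$$

So $J$ has the column blocks $J_V=M_1\otimes I_d$ and $J_\alpha=(I_L\otimes W_V^\top)Z_1P_\alpha$ for $\alpha\in\{Q,K\}$. Multiplying them in $H_{\mathrm o}=cJ^\top J$ gives the stated formulas. ∎

**Proof of Theorem 3.2.** Hold $R$ and $W_V$ fixed, and consider the scalar function

$$
W\mapsto\langle R,M(W)W_V\rangle=g^\top\operatorname{vec}M(W),\qquad g^\top:=(\operatorname{vec}R)^\top(I_L\otimes W_V^\top).
$$

By (4), its gradient $G\in\mathbb R^{d\times d}$ and its symmetric Hessian $\Phi$ satisfy

$$
(\operatorname{vec}G)^\top=g^\top Z_1,\qquad \Phi=(g^\top\otimes I_{d^2})Z_2 .
$$

By (1), $\delta^\top H_{\mathrm f}\,\delta=2c\langle R,F_2\rangle$. Taking the three terms of $F_2$ in order,

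$$
\frac1c\,\delta^\top H_{\mathrm f}\,\delta
=2\big\langle\Delta_V,\,M'[U]^\top R\big\rangle+u^\top\Phi u+\frac2{\sqrt k}\big\langle\Delta_Q,\,G\Delta_K\big\rangle. \tag{6}
$$

It remains to write each term in the notation of the theorem. Since $\operatorname{vec}I_d=\sum_pe_p\otimes e_p$, the matrix $S$ acts by

$$
Sz=\sum_{p=1}^de_p\otimes z\otimes e_p. \tag{7}
$$

*First term.* Let $b_i^\top$ and $r_i^\top$ be the rows of $M'[U]$ and $R$. The vector $Z_1u$ stacks the $b_i$, so (7) gives

$$
R_{d^2}(I_L\otimes S)Z_1u=\sum_i(r_i^\top\otimes I_{d^2})Sb_i=\sum_ib_i\otimes r_i=\operatorname{vec}\big(M'[U]^\top R\big).
$$

The first term is therefore $2\,\delta_V^\top R_{d^2}(I_L\otimes S)Z_1(P_Q\delta_Q+P_K\delta_K)$.

*Second term.* This is $\sum_{\alpha,\beta\in\{Q,K\}}\delta_\alpha^\top P_\alpha^\top\Phi P_\beta\,\delta_\beta$, where by (2)

$$
P_\alpha^\top\Phi=(g^\top\otimes P_\alpha^\top)Z_2=R_{dk}(I_L\otimes W_V^\top\otimes P_\alpha^\top)Z_2 .
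$$

*Third term.* This is $\frac2{\sqrt k}\,\delta_Q^\top(G\otimes I_k)\delta_K$. By (7), $\big((\operatorname{vec}G)^\top\otimes I_d\big)Sz=\sum_p(e_p^\top Gz)e_p=Gz$ for all $z$. Hence

$$
G=(g^\top Z_1\otimes I_d)S=R_d(I_L\otimes W_V^\top\otimes I_d)(Z_1\otimes I_d)S .
$$

Thus $H_{\mathrm f}$ has the same quadratic form as the symmetric block matrix in the theorem, whose off-diagonal blocks each count twice in that form. Symmetric matrices with the same quadratic form are equal. ∎

## C Self-Attention Moment Matrices

**Proof of Proposition 3.4.** Fix a row $i$, and put $\xi=\xi_i$ and $z=x_i\otimes\xi$. Both random vectors have mean zero.

Replace $W$ by $W+U$ for an arbitrary $U\in\mathbb R^{d\times d}$, and let $u=\operatorname{vec}U$. This adds $x_i^\top Ux_j$ to the score $T_{ij}$. The softmax ignores the common shift $x_i^\top Um_i$, so we may instead add $x_i^\top U\xi=z^\top u$. Row $i$ of $M(W+U)$, written as a column, is therefore

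$$
m_i+\frac{\mathbb E[\xi\,e^{z^\top u}]}{\mathbb E[e^{z^\top u}]}
=m_i+\mathbb E[\xi z^\top]\,u+\tfrac12\,\mathbb E\big[\xi\,(u^\top zz^\top u)\big]+O(\|u\|^3).
$$

Here only the numerator needs expanding. Because $\xi$ and $z$ are centered, the numerator is $O(\|u\|)$ and the denominator is $1+O(\|u\|^2)$.

By (4), the $i$-th blocks of $Z_1$ and $Z_2$ are the Jacobian and the stacked Hessians of this expression at $u=0$. Since $zz^\top$ is symmetric, they are

$$
\begin{aligned}
\mathbb E[\xi z^\top]&=x_i^\top\otimes M_{2,i},\\
\mathbb E[\xi\otimes zz^\top]&=\mathbb E[\xi\otimes x_ix_i^\top\otimes\xi\xi^\top]=(K_{d,d}\otimes I_d)(x_ix_i^\top\otimes M_{3,i}).
\end{aligned}
$$

The last equality uses $\xi\otimes x_i=K_{d,d}(x_i\otimes\xi)$. Stacking over $i$ proves both identities. ∎
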